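# A Short Proof of Consistency for Bayesian Level Set Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian level set clustering converts each posterior draw of a density into a clustering by means of a neighborhood graph, and reports the clustering of least posterior expected loss. Buch, Dewaskar and Dunson established consistency of this estimator, called `BALLET`, using a union-of-balls estimate of the level set, Vapnik–Chervonenkis inequalities, and metric properties of the loss. We give a self-contained proof that needs none of these. A short deterministic argument shows that the graph clustering is exactly right outside a thin band of density values, and every probability estimate follows from Markov's inequality. The proof recovers the original finite-sample guarantee with an error bound that is free of the graph radius, and it allows arbitrary positive weights in the loss.

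## 1 Introduction

In level set clustering, two observations belong together when they lie in one connected component of $\{x: f_0(x)\ge\lambda\}$, where $f_0$ is the sampling density. Buch, Dewaskar and Dunson (2026), hereafter BDD, proposed a Bayesian estimator of this clustering. Each posterior draw $f$ selects the observations at which $f\ge\lambda$, and selected observations closer than a radius $\delta$ are linked. The resulting random clustering is summarized by its Bayes estimate under a variant of Binder's loss.

The main theoretical result of BDD is that this estimate is consistent whenever the posterior contracts in the supremum norm (their Corollary 6). They begin with an abstract reduction (their Theorem 1), whose proof is already just two inequalities. The work lies in verifying its hypotheses (their Theorems 2 and 4 and Lemma 5). In this article we keep the reduction and replace the verification.

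The central observation is as follows. Suppose that every small ball inside the level set contains an observation. Label each point of high density by the graph cluster of the observations near it. The label is locally constant, so it is constant on connected sets. There is then no need to estimate the level set or to construct paths through the sample.

### 1.1 Contributions

The closest work besides BDD concerns frequentist graph estimators. Biau et al. (2007) study the same type of graph with a general density estimator. Treating separation and connectedness as two tasks is standard (Maier et al., 2009; Chaudhuri and Dasgupta, 2010; Chaudhuri et al., 2014), and we follow that plan. The last two papers use uniform convergence over balls and chains of observations along a path. Sriperumbudur and Steinwart (2012) and Wang et al. (2019) work through a union of balls, as BDD do.

Two recent papers give related Bayesian results. Bariletto and Walker (2026) prove consistency for the persistent components of the exact level sets of posterior draws, without the sample graph. Li and Wade (2026) treat sample graphs under a stability condition that links them to the population clustering. A link of that kind is what must be proved here.

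The table lists what our proof removes.

| Step | BDD | This article |
|---|---|---|
| Geometry | A sandwich lemma for a union of balls, a recursive path construction relating it to the graph, and a three-case comparison of co-clustering relations | One locally constant label (Lemma S1) |
| No empty balls | A relative-deviation VC inequality and the VC dimension of balls | One extra sample point (Lemma S2) |
| Adaptive radius | Further uniform deviation bounds over all balls | Two binomial counts per observation |
| Loss | A case analysis proving the triangle inequality | Comparison with a Hamming distance |

The shorter argument also proves more. BDD's corollary permits a constant radius $\delta$, but their error bound vanishes only when $\delta\to0$. Our bound does not involve $\delta$, so it covers the whole stated range. Their restrictions on the loss weights also disappear.

The individual devices have precedents. The labeling argument is the textbook chain property of open covers of a connected set. The extra sample point combines the expected-vacancy computation of Robbins (1944) with the shrinking of balls used in net arguments (e.g. Reznikov and Saff, 2016). The Hamming form of Binder's loss is well known (see Wade and Ghahramani, 2018). BDD themselves compare their loss with a count of pairs in their Remark 3, where the comparison serves to interpret the result.

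## 2 Level Set Clustering Methodology

All the estimators in this section are those of BDD.

### 2.1 Clusters and Sub-partitions

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be independent draws from a distribution $P_0$ on $\mathbb R^d$ with density $f_0$. Write $S_t=\{x:f_0(x)\ge t\}$, and fix a level $\lambda>0$. Balls $B(x,r)$ are open, and $v_d$ is the volume of the unit ball.

A *sub-partition* $\mathbf C$ of $\mathcal X_n$ is a family of disjoint non-empty subsets, called clusters. Observations in a cluster are *active* and the others are *noise*. Two sub-partitions *agree on* $V\subseteq\mathcal X_n$ if they have the same active points in $V$ and group those points in the same way. The target $\psi_\lambda(f_0)$ groups the points of $\mathcal X_n\cap S_\lambda$ by connected component of $S_\lambda$.

### 2.2 The Surrogate Clustering

Given a function $f$ and a radius $\delta>0$, form the graph with vertices $\{x_i:f(x_i)\ge\lambda\}$ and an edge between any two at distance less than $\delta$. Its components are the clusters of the surrogate $\tilde\psi_{\delta,\lambda}(f)$.

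The radius may be chosen from the data. Let $\delta_k(x)=\inf\{r:|B(x,r)\cap\mathcal X_n|\ge k\}$. Given a pilot estimate $\hat f$, let

$$\hat\delta=\text{any quantile of }\{\delta_k(x_i):\hat f(x_i)\ge\lambda\}.\tag{1}$$

The smallest radius that BDD allow is

$$r_n=2\left(\frac{16\,d\ln n}{n\,v_d\,\lambda}\right)^{1/d}.$$

If the set in (1) is empty, we put $\hat\delta=r_n$.

### 2.3 The Loss Function and the Estimator

Let $\mathbf C,\mathbf C'$ have active sets $A,A'$. Among pairs of points in $A\cap A'$, let $N_1$ count those clustered together only by $\mathbf C$, and $N_2$ those clustered together only by $\mathbf C'$. For fixed positive weights $a,b,m_{ai},m_{ia}$, the rescaled inactive/active (IA) Binder loss is

$$D(\mathbf C,\mathbf C')=\binom n2^{-1}\Big\{(n-1)\big(m_{ai}|A\setminus A'|+m_{ia}|A'\setminus A|\big)+aN_1+bN_2\Big\}.\tag{2}$$

Given the posterior $P_M(\cdot\mid\mathcal X_n)$ of a density model $M$, the `BALLET` estimator is any

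$$\hat\psi_{\delta,\lambda,M}\in\operatorname*{arg\,min}_{\mathbf C}\;E_{f\sim P_M(\cdot\mid\mathcal X_n)}\,D\{\tilde\psi_{\delta,\lambda}(f),\mathbf C\}.\tag{3}$$

## 3 Consistency theory

Section 3.1 gives the general reduction, and Section 3.2 applies it to (3). All proofs are in Section S1.

### 3.1 A general bound for Bayesian density-based clustering

In this subsection $\psi$ and $\tilde\psi$ are arbitrary maps from densities to sub-partitions, and $D$ is an arbitrary loss. The estimator $\hat\psi_M$ minimizes the posterior expectation of $D\{\tilde\psi(f),\cdot\}$.

**Theorem 1.** *Suppose that $c_1H\le D\le c_2H$, where $H$ is a metric with values in $[0,1]$ and $c_1,c_2>0$. Then for every measurable set $U$ of densities,*

$$H\{\hat\psi_M,\psi(f_0)\}\le\Big(1+\frac{c_2}{c_1}\Big)\Big[P_M(U^c\mid\mathcal X_n)+\sup_{f\in U}H\{\tilde\psi(f),\psi(f_0)\}\Big].$$

BDD's Theorem 1 is the case in which $D=H$ and $U=\{f:\rho(f,f_0)\le K_n\epsilon_n\}$ is a contraction neighborhood in a metric $\rho$. The two terms in brackets are then at most their $\tau_1$ and $\tau_2$, which they assume to vanish in probability. This gives their bound $2\tau_1+2\tau_2$.

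### 3.2 Application to level set clustering

From now on $D$ is the loss (2). We use the three conditions on $f_0$ imposed by BDD.

**Assumption 1.** The density $f_0$ is continuous and tends to zero at infinity.

**Assumption 2.** There is a $\beta>0$ such that $P_0(|f_0-\lambda|\le t)\le\beta t$ for all $t>0$.

**Assumption 3.** There is an $\bar\epsilon>0$ such that, whenever $\lambda-\bar\epsilon\le l<h\le\lambda+\bar\epsilon$, two points of $S_h$ that share a component of $S_l$ also share a component of $S_h$.

BDD state Assumption 2 only for $t<\bar\epsilon$. The two forms are equivalent, since $\beta$ may be increased to at least $1/\bar\epsilon$.

By Assumption 1, $f_0$ is bounded and uniformly continuous. Thus $\omega(r)=\sup_{\|x-y\|\le r}|f_0(x)-f_0(y)|$ tends to zero with $r$. We fix $\bar\delta>0$ with $\omega(\bar\delta)\le\bar\epsilon/2$.

#### 3.2.1 Comparison of the loss with a Hamming distance

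Let $H(\mathbf C,\mathbf C')$ be the fraction of the $\binom n2$ pairs of observations on which $\mathbf C$ and $\mathbf C'$ do not agree. This is the normalized Hamming distance between their lists of restrictions to pairs, so it is a metric with values in $[0,1]$.

**Lemma 2.** *We have $c_1H\le D\le c_2H$, where $c_1$ is the smallest of the four weights in (2) and $c_2$ is twice the largest.*

#### 3.2.2 Accuracy of the surrogate

**Theorem 3.** *Let Assumptions 1–3 hold and let $n\ge\max(8,2d)$. With probability at least $1-2/n^2$,*

$$\sup_{f:\|f-f_0\|_\infty\le\gamma}H\{\tilde\psi_{\delta,\lambda}(f),\psi_\lambda(f_0)\}\le4\beta\{\gamma+\omega(r_n)\}+\frac{8\ln n}{n}\tag{4}$$

*simultaneously for all $\gamma\in(0,\bar\epsilon/2]$ and $\delta\in[r_n,\bar\delta)$.*

This contains BDD's Theorem 4. That result bounds $D$ by $C_0\{\max(\gamma,\delta^\alpha)+\sqrt{\ln n/n}\}$, with probability at least $1-(n+1)/n^2$, when $f_0$ is $\alpha$-Hölder and $n\ge16$. Their weights are at most one, so $D\le2H$, and $\omega(r_n)\le C_\alpha\delta^\alpha$ for the Hölder constant $C_\alpha$. For $16\le n<2d$ their bound holds trivially once $C_0\ge2\sqrt{2d}$.

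The next lemma places the adaptive radius in the range covered by (4). It contains BDD's Lemma 5, which has the larger failure probability $2\exp\{-\frac1{32}\sqrt{k/(d\ln n)}\}$.

**Lemma 4.** *Under Assumption 1 there is a constant $L$, depending only on $f_0$, $\lambda$ and $\bar\delta$, such that the following holds for $n\ge3$ and $L\ln n\le k\le n/L$. With probability at least $1-2e^{-k/4}$,*

$$r_n\le\delta_k(x_i)<\bar\delta\quad\text{for every }x_i\in S_{\lambda/2}.$$

*On this event, $\hat\delta\in[r_n,\bar\delta)$ whenever $\|\hat f-f_0\|_\infty\le\lambda/2$ and the set in (1) is non-empty.*

#### 3.2.3 Consistency of `BALLET`

Write $\pi_n(\gamma)=P_M(\|f-f_0\|_\infty>\gamma\mid\mathcal X_n)$.

**Theorem 5 (Consistency of Bayesian level set clustering).** *Let Assumptions 1–3 hold, and let the weights in (2) be any positive numbers. Suppose that $\pi_n(\gamma)\to0$ in probability for each $\gamma>0$. Let $\delta$ be either*

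1. *any radius, possibly depending on $n$ and on the data, with $\Pr(r_n\le\delta<\bar\delta)\to1$; or*
2. *the radius $\hat\delta$ in (1), where $k/\ln n\to\infty$, $k/n\to0$ and $\Pr(\|\hat f-f_0\|_\infty\le\lambda/2)\to1$.*

*Then $D\{\hat\psi_{\delta,\lambda,M},\psi_\lambda(f_0)\}\to0$ in probability.*

This contains BDD's Corollary 6. Their hypothesis of sup-norm contraction at some rate $\epsilon_n\to0$ implies our hypothesis on $\pi_n$. The condition on $\hat f$ is the one in their Lemma 5, from which their corollary is derived. It holds automatically for the pointwise posterior median, which is within $\lambda/2$ of $f_0$ as soon as $\pi_n(\lambda/2)<1/2$.

## 4 Discussion

The proof separates the two roles of the radius. Points of one true cluster are already linked at scale $r_n$, and increasing $\delta$ only adds edges. Points of different true clusters stay apart at every scale below $\bar\delta$. Between these scales, for $f$ close to $f_0$, the radius affects only the assignment of observations whose density is near $\lambda$. This is in line with the insensitivity to $k$ that BDD report in their experiments.

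The proof also evaluates $f$ only at the observations. Theorems 3 and 5 therefore remain true with $\|f-f_0\|_\infty$ replaced by $\max_i|f(x_i)-f_0(x_i)|$.

# Supplementary Material

## S1 Theory details from Section 3

Let $Z$ be a sum of independent indicators with mean $\mu$. From $1+x\le e^x$ we get $Ee^{\theta Z}\le\exp\{(e^\theta-1)\mu\}$. Markov's inequality with $\theta=\pm1$ then gives the Chernoff bounds

$$\Pr(Z\ge2\mu+u)\le e^{-u},\qquad\Pr(Z\le\mu/2-u)\le e^{-u}.\tag{S1}$$

### S1.1 Proof of Theorem 1

This is BDD's argument with the constants $c_1,c_2$ inserted. Put $\mathbf C_0=\psi(f_0)$, and let $E$ denote posterior expectation. Since $\hat\psi_M$ minimizes the expected loss,

$$c_1EH\{\tilde\psi(f),\hat\psi_M\}\le ED\{\tilde\psi(f),\hat\psi_M\}\le ED\{\tilde\psi(f),\mathbf C_0\}\le c_2EH\{\tilde\psi(f),\mathbf C_0\}.$$

The triangle inequality gives $H(\hat\psi_M,\mathbf C_0)\le(1+c_2/c_1)\,EH\{\tilde\psi(f),\mathbf C_0\}$. Bound the integrand by its supremum on $U$ and by one on $U^c$. ∎

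### S1.2 Proof of Lemma 2

Each observation belongs to $n-1$ pairs, so (2) is an average of charges to pairs. A pair pays $m_{ai}$ or $m_{ia}$ for each member whose activity changes. If both members are active in both sub-partitions, it pays $a$ or $b$ when their grouping changes. Hence it pays nothing if the sub-partitions agree on it, and otherwise it pays one or two weights. ∎

**Remark.** We never use that $D$ is a metric, but these charges also give that part of BDD's Theorem 2. Suppose $m_{ai}=m_{ia}=m$ and $a=b\le2m$. A pair has five possible states. The charge between distinct states is $m$ or $2m$, except that it is $a$ between "active together" and "active apart". Those two states are equidistant from each other state. So a triangle of distinct states either has all sides in $\{m,2m\}$, or is isosceles with legs at least $m$ and base at most $2m$. In both cases the triangle inequality holds. The maximum of $D$ is $2m$, attained between $\emptyset$ and $\{\mathcal X_n\}$, so the bound $D\le1$ stated by BDD needs $m\le1/2$, as in their default choice.

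### S1.3 Proof of Theorem 3

Call the sample *dense* if every ball of radius $r_n/2$ contained in $S_\lambda$ contains an observation.

**Lemma S1.** *Let Assumptions 1 and 3 hold. Suppose that the sample is dense, that $r_n\le\delta<\bar\delta$, and that $\|f-f_0\|_\infty\le\gamma$ with $0<\gamma\le\bar\epsilon/2$. Put $t=\gamma+\omega(r_n)$. Then $\tilde\psi_{\delta,\lambda}(f)$ and $\psi_\lambda(f_0)$ agree on $\{x_i:|f_0(x_i)-\lambda|>t\}$.*

**Proof.** Observations with $f_0<\lambda-t$ are noise in both clusterings, and those with $f_0>\lambda+t$ are active in both. Let $x,y$ be two observations of the second kind.

Suppose that $x$ and $y$ are joined by a path in the graph. View each edge as a line segment. On it, $f_0\ge\lambda-\gamma-\omega(\delta)\ge\lambda-\bar\epsilon$. So $x$ and $y$ share a component of $S_{\lambda-\bar\epsilon}$, and by Assumption 3 they share a component of $S_\lambda$.

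Conversely, suppose that they share a component of $S_\lambda$. Since $t\le\bar\epsilon$, Assumption 3 puts them in one component $W$ of $S_{\lambda+t}$. For $z\in W$ we have $f_0\ge\lambda+\gamma$ on $B(z,r_n/2)$. This ball therefore contains observations, and they are all active and pairwise adjacent. Label $z$ by their graph cluster. An observation in $B(z,r_n/2)$ also lies in $B(z',r_n/2)$ for all $z'$ near $z$. Thus the label is locally constant, and hence constant on the connected set $W$. As $x$ and $y$ are labeled by their own clusters, those clusters coincide. ∎

**Lemma S2.** *If $n\ge\max(8,2d)$, the sample is dense with probability at least $1-n^{-6}$.*

**Proof.** Put $R=r_n/2$, $h=R/(2d)$ and $p=\lambda v_dR^d=16d\ln n/n$. Draw one more point $y\sim P_0$, independently of the sample. Let $G$ be the event that $B(y,R-h)$ has $P_0$-mass at least $p/2$ and contains no point of $\mathcal X_n$. Conditioning on $y$ gives

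$$\Pr(G)\le e^{-np/2}=n^{-8d}.$$

Now condition on a sample that is not dense, and take an empty ball $B(z,R)\subseteq S_\lambda$. If $y\in B(z,h)$, then $B(y,R-h)\subseteq B(z,R)$. This smaller ball is empty and has mass at least $p(1-\frac1{2d})^d\ge p/2$, so $G$ occurs. For every such sample, therefore,

$$\Pr(G\mid\mathcal X_n)\ge P_0\{B(z,h)\}\ge p(2d)^{-d}\ge n^{-1-d}.$$

By Markov's inequality, such samples have probability at most $n^{1+d}\,n^{-8d}\le n^{-6}$. ∎

**Proof of Theorem 3.** Let $N(t)$ count the observations with $|f_0(x_i)-\lambda|\le t$. By Assumption 2, $N\{j/(\beta n)\}$ has mean at most $j$. By (S1) and a union bound, with probability at least $1-n^{-2}$,

$$N\{j/(\beta n)\}\le2j+3\ln n\qquad\text{for }j=1,\dots,n.$$

The same inequality is trivial for $j>n$. Taking $j=\lceil\beta nt\rceil$ and using $\ln n\ge2$, we obtain $N(t)\le2\beta nt+4\ln n$ for all $t>0$.

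By Lemma S2, with probability at least $1-2n^{-2}$ this bound holds and the sample is dense. Put $t=\gamma+\omega(r_n)$. By Lemma S1, any pair on which the two clusterings disagree contains one of the $N(t)$ counted observations. Hence

$$H\{\tilde\psi_{\delta,\lambda}(f),\psi_\lambda(f_0)\}\le\frac{(n-1)N(t)}{\binom n2}=\frac{2N(t)}n\le4\beta t+\frac{8\ln n}n.\qquad∎$$

### S1.4 Proof of Lemma 4

Choose $s\in(0,\bar\delta)$ with $\omega(s)\le\lambda/4$, and put

$$q=\lambda v_ds^d/4,\qquad L=\max\big\{4+2^{d+6}d\,\|f_0\|_\infty/\lambda,\;3/q\big\}.$$

Condition on the value of $x_i$, and suppose that it lies in $S_{\lambda/2}$. Let $Z$ and $Z'$ count the observations in $B(x_i,r_n)$ and $B(x_i,s)$, including $x_i$ itself. Both are sums of independent indicators. Since $f_0\ge\lambda/4$ on $B(x_i,s)$,

$$EZ\le1+n\|f_0\|_\infty v_dr_n^d\le\frac{L\ln n}4\le\frac k4,\qquad EZ'\ge nq\ge3k.$$

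By (S1) with $u=k/2$, we have $Z<k<Z'$ except with probability at most $2e^{-k/2}$. These inequalities give $r_n\le\delta_k(x_i)\le s<\bar\delta$. A union bound over $i$ leaves failure probability at most $2ne^{-k/2}\le2e^{-k/4}$, because $k\ge4\ln n$.

Finally, if $\|\hat f-f_0\|_\infty\le\lambda/2$, then every $x_i$ appearing in (1) lies in $S_{\lambda/2}$. A quantile of numbers in $[r_n,\bar\delta)$ lies in that interval. ∎

### S1.5 Proof of Theorem 5

By Lemma 4, and since $r_n<\bar\delta$ for large $n$, the second choice of radius is a special case of the first. Fix $\gamma\in(0,\bar\epsilon/2]$, and apply Theorem 1 with $U=\{f:\|f-f_0\|_\infty\le\gamma\}$. By Lemma 2 and Theorem 3, with probability tending to one,

$$D\{\hat\psi_{\delta,\lambda,M},\psi_\lambda(f_0)\}\le c_2\Big(1+\frac{c_2}{c_1}\Big)\Big[4\beta\gamma+\pi_n(\gamma)+4\beta\,\omega(r_n)+\frac{8\ln n}n\Big].$$

A data-dependent $\delta$ is permitted here because (4) holds for all radii in $[r_n,\bar\delta)$ at once. The last three terms in brackets tend to zero in probability, and $\gamma$ may be taken arbitrarily small. ∎
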